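# On the convex scenario programs that attain the bound for cascaded constraint removal

Claude

*Autonomous unpublished manuscript*

**Abstract**—Romao, Papachristodoulou and Margellos bounded the probability of constraint violation of a convex scenario program whose support constraints are removed in successive rounds. They proved that the bound is an equality for a certain class of programs, and exhibited members of this class with one and two variables. We ask whether it has members with $d\ge3$ variables and, more generally, over what range of violation levels the bound can be attained. Under standard regularity conditions, we show that their sufficient condition is also necessary, and that the answer depends on the topology of the uncertainty set. If this set is connected, equality can hold at all levels in $(0,\alpha)$ only if $\alpha\le2/d$, and this threshold is attained for every $d\ge2$. For $d\ge3$, equality at all levels forces every connected component to have probability zero. The class is nevertheless nonempty in every dimension, as we show by constructing a linear program whose uncertainty ranges over a Cantor set.

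**Index Terms**—Scenario approach, sampling and discarding, chance-constrained optimization, exact risk distribution.

## I. Introduction

The scenario approach replaces an uncertain convex constraint by finitely many sampled instances [1]. The probability that the resulting solution violates a new instance obeys a distribution-free bound, which is an equality for fully-supported programs [2]. Discarding some samples improves the cost, but the general guarantees for doing so carry a combinatorial factor [3], [4].

Romao, Papachristodoulou and Margellos [5] eliminated this factor for a cascade that removes $d$ scenarios per round, where $d$ is the number of variables. Their bound is an equality for fully-supported programs in which each support scenario is violated by every solution computed from $d$ other samples. They verify this condition for the maximum of a sample ($d=1$) and for its smallest enclosing interval ($d=2$). The scheme was extended to incomplete rounds in [6]. Calafiore [7], [8] placed it in a general theory of decision rules, which gives the exact risk distribution of an auxiliary acceptance set. For the final solution, equality in [7] again rests on the condition of [5]. To our knowledge, no program with $d\ge3$ has been shown to satisfy that condition.

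This paper asks which programs attain the bound. Its contributions are:

- A necessary and sufficient condition for equality on a range of levels $(0,\alpha)$, independent of the sample size and of the number of rounds (Theorem 2).
- The sharp threshold $\alpha\le2/d$ for connected uncertainty sets, with a description of the programs concerned (Theorem 3).
- A proof that, for $d\ge3$, the condition of [5] forces every connected component of the uncertainty set to be null (Corollary 1).
- A linear program that satisfies this condition, in every dimension (Theorem 4).

In the language of choice theory, the condition of [5] makes the support set a capacity-filling, substitutable choice rule. Doğan, Doğan and Yıldız [9] show that, apart from small cases, such a rule on a finite set cannot be obtained by collecting the maximizers of as many orders as its capacity. This is a discrete relative of our last counting step. Our main task is to show that convexity and connectedness force such orders to exist.

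Section II reviews the cascade, and Section III gives a motivating example. Section IV states the results, which are proved in Sections V and VI. Section VII concludes.

## II. Scenario optimization with cascaded removal

### A. Scenario programs

Fix $d\ge2$ and a probability measure $\mathbb P$ on a set $\Delta$. For a finite list $S$ of scenarios, with repetitions allowed, consider

$$
\min_{x\in X\subset\mathbb R^d}\ c^\top x\quad\text{subject to}\quad g(x,\delta)\le0\ \text{ for all }\delta\in S. \tag{1}
$$

Let $f(S)$ be the optimal value, and $z(S)$ the minimizer when it is unique. Appending and deleting entries are denoted by $+$ and $-$, and a $d$-list is a list with $d$ entries. The probability of violation is $V(x)=\mathbb P\{\delta:g(x,\delta)>0\}$. As is customary, we take measurability for granted.

An entry $\delta$ is *of support* in $S$ if $f(S-\delta)<f(S)$. These entries form $\operatorname{supp}(S)$, and there are at most $d$ of them [1]. The program is *fully-supported* if, for each $n\ge d$, almost every list of length $n$ has exactly $d$.

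**Assumption 1 (Regularity).**

1. $X$ is compact and convex, $\Delta$ is a separable metric space, and every nonempty open subset of $\Delta$ has positive probability. The function $g$ is continuous, and convex in $x$.
2. For each finite list $S$, some $x\in X$ satisfies $g(x,\delta)<0$ for all $\delta\in S$.
3. $\mathbb P\{\delta:g(x,\delta)=0\}=0$ for every $x\in X$.

Item 3 is the usual non-accumulation condition; see, e.g., [10].

**Assumption 2 (Uniqueness, non-degeneracy).** A list that has a minimizer $x$ with $V(x)<1$ has no other minimizer. For each $n\ge d$, almost every list $S$ of length $n$ has a unique minimizer and satisfies $f(\operatorname{supp}(S))=f(S)$.

Both assumptions are in force throughout.

### B. The cascade and its bound

Draw a list $S$ of $m$ independent scenarios, and order them by independent labels that are uniform on $[0,1]$. Let $R(S)$ be $\operatorname{supp}(S)$, completed to $d$ entries by the remaining entries with the smallest labels. We call the added entries the *padding*. The cascade with $\ell$ rounds is

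$$
S_0=S,\qquad S_{k+1}=S_k-R(S_k),\qquad x_k=z(S_k),
$$

and it returns $x_\ell$. Put $\zeta=(\ell+1)d$ and suppose $m\ge\zeta$.

**Theorem 1 ([5, Theorems 3–5]).** *For $m>\zeta$ and $\epsilon\in(0,1)$,*

$$
\mathbb P^m\{V(x_\ell)>\epsilon\}\le\sum_{i=0}^{\zeta-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}. \tag{2}
$$

*Equality holds under the following condition.*

**(T)** *The program is fully-supported and, with probability one, each support entry $\delta$ of a list $S$ is violated by $z(J)$ for every $d$-list $J\subset S-\delta$.*

Condition (T) is the almost sure form of Assumptions 2 and 4 of [5].

Let $\Lambda$ be the largest padding label in $R(S_0),\dots,R(S_\ell)$, with $\Lambda=0$ if there is no padding. Call a new labelled scenario *neutral* if it is satisfied by $x_0,\dots,x_\ell$ and its label exceeds $\Lambda$. The probability of not being neutral is

$$
W=1-(1-\Lambda)\,\mathbb P\{\delta:g(x_k,\delta)\le0\text{ for all }k\le\ell\}\ \ge\ V(x_\ell). \tag{3}
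$$

The next lemma is a version of the compression argument of [5] and [7, Proposition B.2]. We prove it in the form needed here.

**Lemma 1.** *With probability one, appending neutral scenarios leaves $R(S_0),\dots,R(S_\ell)$ unchanged. For $m\ge\zeta$, the probability that $W>\epsilon$ equals the right-hand side of (2).*

*Proof.* Let $T\subset S$ have at least $d$ entries. Almost surely, the following are equivalent:

- $R(S)\subset T$;
- $R(S)=R(T)$;
- each entry of $S-T$ is satisfied by $z(T)$ and has a label above the padding labels of $T$.

Indeed, each statement implies $f(T)=f(S)$. A support entry of a list belongs to every sublist with the same value, so non-degeneracy then gives $\operatorname{supp}(T)=\operatorname{supp}(S)$. Each statement now says that the paddings coincide.

Apply this round by round. It gives the first claim, and shows that $n$ new scenarios are all neutral exactly when the $\zeta$ entries selected from the enlarged list are among the original $m$. By exchangeability,

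$$
\mathbb E(1-W)^n=\binom m\zeta\Big/\binom{m+n}\zeta .
$$

These moments identify the law of $W$ as $\mathrm{Beta}(\zeta,m+1-\zeta)$, whose tail is the stated sum. ∎

Theorem 1 follows from (3), since (T) gives $W=V(x_\ell)$ almost surely.

**Definition 1.** Let $\alpha\in(0,1]$. The bound is *exact up to level $\alpha$* if (2) is an equality for every $\epsilon\in(0,\alpha)$.

## III. Motivating example: a polygon with an analytic solution

Let $\delta$ be uniform on the circle $\mathbb R/\mathbb Z$, and consider

$$
\min_{x\in[-1,2]^d}\ \sum_{j=1}^dx_j\quad\text{subject to}\quad\cos2\pi(\delta-j/d)\le x_j,\quad j=1,\dots,d,\ \ \delta\in S. \tag{4}
$$

This program encloses the samples in a polygon with $d$ equally spaced normals, in the manner of Tukey's tolerance regions [11]. It satisfies Assumptions 1 and 2. Its solution violates the union of $d$ open arcs. The $j$-th arc is centred at $j/d$ and extends to the sample nearest to that point.

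Suppose that the closures of two arcs meet. If their half-lengths are $r,r'$ and their centres are at distance $D\ge1/d$, then $r+r'\ge D$. Their union therefore has length at least $\min\{1,r+r'+D\}\ge2/d$.

Hence, if $V(x_\ell)<2/d$, the closed arcs of the last round are disjoint. The arcs of earlier rounds lie inside them. Every round then has $d$ distinct support scenarios, and $W=V(x_\ell)$. By Lemma 1, the bound is exact up to level $2/d$.

For $d=2$ this covers all levels. For $d\ge3$ the arcs eventually collide. We will see that no program on a connected uncertainty set does better.

## IV. Main results

### A. The general case

Fix $\alpha\in(0,1]$. Call a list *reliable* if it has a minimizer $x$ with $V(x)<\alpha$. This minimizer is unique, and we write

$$
\Sigma(S)=\{\delta\in\Delta:g(z(S),\delta)<0\}
$$

for the nonempty open set of scenarios that it satisfies strictly.

**Theorem 2.** *The following are equivalent.*

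*(a) The bound is exact up to level $\alpha$ for one pair $(m,\ell)$ with $\ell\ge1$.*

*(b) It is exact up to level $\alpha$ for all $\ell\ge0$ and $m\ge(\ell+1)d$.*

*(c) The following two properties hold.*

- **(F)** *No list with fewer than $d$ entries is reliable.*
- **(N)** *If $J$ is a reliable $d$-list and $S\supset J$, then $S$ is reliable and $\Sigma(J)\subset\Sigma(S)$ up to a null set.*

*For $\alpha=1$, these statements are also equivalent to (T).*

From now on, "exact up to level $\alpha$" refers to these equivalent statements.

### B. The connected case

On a connected set, exactness forces the program to split into $d$ one-dimensional ones.

**Theorem 3.** *Suppose that $\Delta$ is connected and that the bound is exact up to level $\alpha$. Then*

$$
\alpha\le 2/d .
$$

*Moreover, there are measurable functions $u_1,\dots,u_d:\Delta\to[0,\infty]$ such that:*

1. *$\mathbb P\{u_j<v\}=v$ for $0\le v\le\alpha$;*
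2. *$u_i+u_j\ge\alpha$ almost everywhere, for $i\ne j$;*
3. *for almost every reliable $S$, the set of scenarios violated by $z(S)$ is, up to a null set,*

$$
\bigcup_{j=1}^d\Big\{\delta:\ u_j(\delta)<\min_{s\in S}u_j(s)\Big\}.
$$

By (4), the constant $2/d$ is the best possible for every $d\ge2$.

**Corollary 1.** *Suppose that (T) holds. If $d\ge3$, every connected component of $\Delta$ has probability zero. If $d=2$ and $\Delta$ is connected, there is a function $u$, uniformly distributed on $[0,1]$, such that, up to null sets, $z(S)$ satisfies $\delta$ exactly when $\min_Su\le u(\delta)\le\max_Su$.*

Thus the interval example of [5] is, up to a change of variable, the only connected example with $d\ge2$. If $d\ge3$ and $\Delta\subset\mathbb R^n$ has an interior point, then for every $\ell\ge1$ and $m\ge\zeta$ inequality (2) is strict at some level.

### C. The disconnected case

**Theorem 4.** *For every $d\ge2$ there is a linear program in $d$ variables, with two inequalities per scenario and a Cantor set $\Delta\subset\mathbb R^2$, that satisfies Assumptions 1 and 2 and condition (T). For this program, (2) is an equality for all $\ell\ge0$, $m\ge\zeta$ and $\epsilon\in(0,1)$.*

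## V. Proof of the main results

### A. The general case

Call a list *generic* if its sublists avoid the null sets of Assumption 2, and no entry $\delta$ satisfies $g(z(T),\delta)=0$ for a reliable sublist $T$ of the other entries. Generic lists have full measure, and are therefore dense. Whenever a statement has been proved almost everywhere, we also require it of all sublists of a generic list, in every order.

**Lemma 2.** *The functions $f$ and $V$ are continuous, and limits of minimizers of lists converging to $S$ are minimizers of $S$. Reliable lists of a given length form an open set, on which $z$ is continuous.*

*Proof.* Limits of feasible points are feasible. By convexity and item 2 of Assumption 1, each feasible point of $S$ is a limit of strictly feasible points, and each of these is feasible for all lists near $S$. With compactness of $X$, this proves the claims about $f$ and about minimizers. Continuity of $V$ follows from item 3 and dominated convergence. The last claim now follows from uniqueness. ∎

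In particular, "$T$ is reliable and $\delta\in\Sigma(T)$" is an open condition on $(T,\delta)$.

*Proof of Theorem 2.* Assume (c) and let $V(x_\ell)<\alpha$. Then $R(S_\ell)$ is reliable and is contained in every $S_k$. By (N), every $S_k$ is reliable, and so is its support. By (F), there is no padding. A second use of (N) gives $W=V(x_\ell)$. Lemma 1 yields (b), which implies (a).

Now assume (a). Since $V(x_\ell)\le W$, the event

$$
V(x_\ell)<\min\{W,\alpha\} \tag{5}
$$

has probability zero.

*Reduction to short cascades:* Let $\ell'\in\{0,1\}$. We claim that (5) is also null for a list $S'$ of $(\ell'+1)d$ scenarios, run with $\ell'$ rounds. Otherwise there is $\eta>0$ such that, with probability greater than $2d\eta$, the list $S'$ satisfies both (5) and $W(S')<1-\eta$.

Draw an independent list $T$ of $(\ell-\ell')d$ scenarios, run with $\ell-\ell'-1$ rounds. Omit $T$ if $\ell=\ell'$. By Lemma 1, $W(T)<\eta$ with positive probability. Given this, a union bound shows that, with positive probability, $S'$ has the two properties above and all its entries are neutral for $T$. Given that, $m-\zeta$ further scenarios are neutral for both lists with positive probability.

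The cascade on the combined list then removes exactly $T$, and afterwards reproduces the cascade of $S'$. It has the same final solution as $S'$, and $W\ge W(S')$. Thus (5) has positive probability, a contradiction.

*Property (F):* Suppose that a list $I$ with fewer than $d$ entries is reliable. Complete it to a $d$-list with entries from $\Sigma(I)$. By Lemma 2, all nearby $d$-lists are reliable and need padding. For them $W>V$ almost surely, contrary to the case $\ell'=0$.

*Property (N):* Let $J\subset S$ be a reliable $d$-list. Choose generic labelled lists $S^n$ whose scenarios converge to the concatenation of $d+1$ copies of $S$. Since $R(S^n)$ has $d$ entries, it misses one of the perturbed copies of $J$, say $J^n$.

By the equivalence in the proof of Lemma 1, the cascade on $R(S^n)+J^n$ has $x_0=z(S^n)$ and $x_1=z(J^n)$. For large $n$, the list $J^n$ is reliable. By the case $\ell'=1$, almost every scenario satisfied by $z(J^n)$ is then satisfied by $z(S^n)$.

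A subsequence of $z(S^n)$ converges to a minimizer $x$ of $S$, and $x$ satisfies almost every $\delta\in\Sigma(J)$. Hence $V(x)<\alpha$, and (N) follows from item 3 of Assumption 1.

*Two consequences:* Under (N), $z(S)$ satisfies every $\delta\in\Sigma(J)$, because the exceptions form an open null set. Therefore:

**(N′)** If an entry $\delta$ of $S$ lies in $\Sigma(J)$ for a reliable $d$-list $J\subset S-\delta$, then $\delta$ is not of support in $S$.

A sublist of a reliable list with the same value is itself reliable. Thus (F) gives:

**(F′)** Every entry of a reliable $d$-list is of support. A generic reliable list $S$ has exactly $d$ support entries, and its other entries lie in $\Sigma(\operatorname{supp}(S))$.

*The case $\alpha=1$:* By (b) with $\ell=0$, almost every list with at least $d$ entries is reliable. Then (F′) and (N′) give (T). The converse is Theorem 1. ∎

### B. The connected case

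Assume (F) and (N). We assign an orientation to each reliable $d$-list, and show that on a connected set exchanging an entry preserves it. This lets us number the $d$ support scenarios consistently across samples.

**Lemma 3.** *For almost every reliable $d$-list $J$, each entry of $J$ lies in the closure of $\Sigma(J)$.*

*Proof.* Fix a list $I$ of $d-1$ entries and a member $U$ of a countable base of $\Delta$. It suffices to show that

$$
E=\{a\in U:\ I+a\text{ is reliable and }U\cap\Sigma(I+a)=\emptyset\}
$$

is null. For almost every $(a,a')\in E^2$, the point $z(I+a)$ violates $a'$ and $z(I+a')$ violates $a$. Both are then of support in $I+a+a'$.

If $\mathbb P(E)>0$, we can fix $a$ and find such $a'$ arbitrarily close to it. By (F′) and continuity of $f$, all entries of $I$ are then of support in $I+a+a'$ too. This gives $d+1$ support entries, which is impossible. ∎

Let $J=(a_1,\dots,a_d)$ be reliable. Call points $p_1,\dots,p_d\in X$ *admissible* for $J$ if each $p_i$ is feasible for $J-a_i$ and $c^\top p_i<f(J)$. Such points exist by (F′). Define the *orientation*

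$$
\chi(J)=\operatorname{sign}\det\big[p_1-z(J),\dots,p_d-z(J)\big].
$$

**Lemma 4.** *The sign $\chi(J)$ is nonzero and does not depend on the admissible points. It is locally constant in $J$, and is reversed when two entries are interchanged.*

*Proof.* We use the Radon-type argument familiar from the bound on the number of support constraints [1]. Put $x=z(J)$, and suppose that $\sum_i\lambda_i(p_i-x)=0$ with $\lambda\ne0$. Applying $c^\top$ shows that both signs occur among the $\lambda_i$. Set

$$
y=\sum_{\lambda_i>0}\lambda_i(p_i-x)=\sum_{\lambda_i<0}|\lambda_i|(p_i-x).
$$

For each $k$, one of these sums omits $p_k$. For small $\eta>0$, the point $x+\eta y$ is therefore a convex combination of points of $X$ that satisfy $a_k$. So it is feasible for $J$ and has cost below $f(J)$, a contradiction.

The admissible tuples form a convex set, so the sign is constant on it. We may choose each $p_i$ strictly feasible for $J-a_i$. The same points are then admissible for nearby lists, and local constancy follows from continuity of $z$. Interchanging two entries interchanges two columns. ∎

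Let $J^j(s)$ be $J$ with $s$ in place of $a_j$. The scenarios that displace $a_j$ form the open set

$$
A_j(J)=\{s:\ J^j(s)\text{ is reliable and }a_j\in\Sigma(J^j(s))\}.
$$

If $J+s$ is generic, exactly one of its entries is not of support. Then $s$ lies in exactly one of $\Sigma(J),A_1(J),\dots,A_d(J)$. For almost every reliable $J$, the sets $A_j(J)$ thus partition the violated set up to null sets, and

$$
V(z(J))=\sum_{j=1}^d\mathbb P(A_j(J)). \tag{6}
$$

**Proposition 1.** *For almost every reliable $d$-list $J$ the following holds. If $s\in A_j(J)$ lies in the same connected component of $\Delta$ as an entry of $J$, then $\chi(J^j(s))=\chi(J)$.*

*Proof.* Take $J$ as in Lemma 3, and such that $J+s$ is generic for almost every $s$. Let $\bar A$ be the closure of $A_j(J)$, and let $s^*\in\bar A$. Continuity gives $f(J^j(s^*))=f(J+s^*)$. Hence $J^j(s^*)$ is reliable, with minimizer $z(J+s^*)$.

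*Step 1: Each $a_i$ with $i\ne j$ is of support in $J+s^*$.* Write $a=a_i$, $b=a_j$ and $H=J-a-b$. Suppose that $a$ is not of support. Then $H+b+s^*$ is reliable, with minimizer $z(J+s^*)$, and (F′) gives $f(H+s^*)<f(H+b+s^*)$. Choose $s\in A_j(J)$ so close to $s^*$ that

$$
f(H+s+s^*)<f(H+b+s^*). \tag{7}
$$

We have $b\in\Sigma(H+a+s)$, and this persists when $a$ moves in a small neighbourhood. By Lemma 3, that neighbourhood meets $\Sigma(J)$ in a set of positive probability. By (N), it therefore contains a point $a'$ of $\Sigma(J+s^*)$. Thus

$$
b\in\Sigma(H+a'+s),\qquad a'\in\Sigma(H+b+s^*). \tag{8}
$$

Conditions (7) and (8) are open, so we may perturb $S=H+s+s^*+a'+b$ to a generic list while keeping them. By (N′), neither $a'$ nor $b$ is of support in $S$. Non-degeneracy gives $f(H+s+s^*)=f(S)$, which contradicts (7).

*Step 2: Orientation is preserved if $z(J)$ satisfies $s^*$.* In this case $J$, $J+s^*$ and $J^j(s^*)$ have the same minimizer. By Step 1, for $i\ne j$ we can choose $p_i$ feasible for $J+s^*-a_i$ with cost below $f(J)$. Choose $p_j$ feasible for $J-a_j$ with cost below $f(J)$. These points are admissible for both $J$ and $J^j(s^*)$, so the orientations agree.

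*Step 3: Connectedness.* Let

$$
D=\{s\in\bar A:\ \chi(J^j(s))\ne\chi(J)\}.
$$

This set is closed by Lemma 4. Let $s^*\in D$. By Step 2, $z(J)$ violates $s^*$, so $s^*$ is of support in $J+s^*$. By Step 1, so is every $a_i$ with $i\ne j$.

These $d$ strict inequalities between optimal values persist for $s$ near $s^*$. For such $s$, the entry $a_j$ is not of support in $J+s$, so $s\in A_j(J)$ whenever $J+s$ is generic. By density, a neighbourhood of $s^*$ lies in $\bar A$. By Lemma 4, a smaller one lies in $D$.

Thus $D$ is both open and closed. By Step 2 it contains no entry of $J$, so it misses the components of these entries. ∎

*Proof of Theorem 3.* All lists in this proof are generic.

*Inserting scenarios:* Regard a reliable $d$-list as having $d$ numbered slots. Define $J\circ s=J^j(s)$ if $s\in A_j(J)$, and $J\circ s=J$ if $s\in\Sigma(J)$. By (N′) and (F′), successive insertions leave exactly the support of all entries seen so far. An entry keeps its slot until it is displaced, and it never returns. We claim that

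$$
(J\circ s)\circ s'=(J\circ s')\circ s. \tag{9}
$$

Both sides have the same entries, and the surviving entries of $J$ occupy their original slots. The two sides could therefore differ only by an interchange of $s$ and $s'$. This would reverse the orientation, whereas both sides have orientation $\chi(J)$ by Proposition 1.

So the result $J\circ T$ of inserting a list $T$ does not depend on the order of $T$. Permuting the slots of $J$ permutes those of $J\circ T$ in the same way.

*A common numbering of the slots:* Call reliable $d$-lists $J,J'$ *aligned* if $J\circ J'=J'\circ J$. Both sides consist of $\operatorname{supp}(J+J')$, so exactly one reordering of $J'$ is aligned with $J$.

By Theorem 2(b) with $m=d$ and $\ell=0$, we have $\mathbb P^d\{V(z(J))<v\}=v^d$ for $v\le\alpha$. Fix a reliable $d$-list $J^0$ such that $J^0+T$ is generic for almost every $T$ of each length. Let $\mathcal G$ be the set of reliable $d$-lists aligned with $J^0$. By symmetry,

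$$
\mathbb P^d\{J\in\mathcal G:\ V(z(J))<v\}=v^d/d!,\qquad v\le\alpha. \tag{10}
$$

For $J,J'\in\mathcal G$, equation (9) gives

$$
(J\circ J')\circ J^0=(J^0\circ J)\circ J'=(J^0\circ J')\circ J=(J'\circ J)\circ J^0 .
$$

The permutation taking $J\circ J'$ to $J'\circ J$ is therefore the identity. So almost every pair in $\mathcal G$ is aligned.

*One order for each slot:* Draw $J=(a_1,\dots,a_d)$ and $J'=(a_1',\dots,a_d')$ independently from $\mathbb P^d$ conditioned on $\mathcal G$. Surviving entries keep their slots, so slot $j$ of $J\circ J'=J'\circ J$ holds either $a_j$ or $a_j'$. Inserting $a_j'$ first shows that it holds $a_j'$ exactly when $a_j'\in A_j(J)$. By symmetry,

$$
\mathbf 1\{a_j'\in A_j(J)\}=1-\mathbf 1\{a_j\in A_j(J')\}. \tag{11}
$$

Take conditional expectations given $(J,a_j')$. The left-hand side is unchanged. By independence, the right-hand side becomes a function of $(a_j,a_j')$ alone. Write $a_j'\succ_ja_j$ when this function equals one.

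The law of $a_j$ has a density with respect to $\mathbb P$. Let $G_j$ be the set where this density is positive. By (11), almost every pair in $G_j$ is comparable in exactly one direction. If three lists from $\mathcal G$ are combined, the entry left in slot $j$ survives against each of the other two lists. Hence cyclic triples are null, and $\succ_j$ is a linear order on almost every finite sample from $G_j$.

Define $u_j(a)=\mathbb P\{s\in G_j:s\succ_ja\}$ on $G_j$, and $u_j=\infty$ elsewhere. Each of $n+1$ samples from $G_j$ is equally likely to be last in the order, so

$$
\int_{G_j}u_j^n\,d\mathbb P=\frac{\mathbb P(G_j)^{n+1}}{n+1}.
$$

Thus $u_j$ maps the restriction of $\mathbb P$ to $G_j$ onto Lebesgue measure on $[0,\mathbb P(G_j)]$. In particular, ties are null. By transitivity, $s\succ_ja$ is almost everywhere equivalent to $u_j(s)<u_j(a)$. Therefore, for almost every $J\in\mathcal G$ and up to null sets,

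$$
\{u_j<u_j(a_j)\}\subset A_j(J). \tag{12}
$$

*Counting:* By (6) and (12), $\mathcal G$ is contained, up to a null set, in

$$
\mathcal T=\Big\{(a_1,\dots,a_d):\ \sum_ju_j(a_j)<\alpha\Big\}.
$$

The measure of $\mathcal T$ is at most the simplex volume $\alpha^d/d!$, with equality only if $\mathbb P(G_j)\ge\alpha$ for all $j$. By (10), equality holds. This proves item 1, and shows that $\mathcal G=\mathcal T$ up to a null set.

If item 2 fails, there are $v,v'>0$ with $v+v'<\alpha$ and $\mathbb P\{u_i<v,\ u_j<v'\}>0$. The lists in $\mathcal T$ with $u_i(a_i)>v$ and $u_j(a_j)>v'$ have positive measure. For them, (12) makes $A_i(J)$ and $A_j(J)$ overlap in positive probability, a contradiction. This proves item 2.

The $d$ sets $\{u_j<\alpha/2\}$ are thus disjoint up to null sets, and each has probability $\alpha/2$. Hence $\alpha\le2/d$.

*The violated set:* On $\mathcal G$ we have $V(z(J))\ge\sum_ju_j(a_j)$. By (10) and item 1, the two sides have the same law, so they agree almost everywhere. Hence (12) is an equality up to null sets.

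Let $S$ be reliable, and order its support as $J\in\mathcal G$. The other entries of $S$ lie in $\Sigma(J)$, so almost surely they have $u_j\ge u_j(a_j)$. For $i\ne j$, item 2 gives $u_j(a_i)\ge\alpha-u_i(a_i)>u_j(a_j)$. Thus $u_j(a_j)=\min_Su_j$, which proves item 3. ∎

*Proof of Corollary 1.* Here $\alpha=1$. Suppose that a component $\Gamma$ has positive probability, and let $\mathbb Q$ be $\mathbb P$ conditioned on $\Gamma$. Proposition 1 gives (9) for almost all lists in $\Gamma$, so the constructions of $\mathcal G$ and $u_j$ apply with $\mathbb Q$ in place of $\mathbb P$.

Almost every $d$-list is reliable, so $\mathbb Q^d(\mathcal G)=1/d!$. Also $\sum_j\mathbb Q(A_j(J))\le1$, so $\mathcal G\subset\mathcal T$ up to a null set. The counting step now gives $1\le2/d$.

If $d=2$ and $\Delta$ is connected, then $u_1$ and $u_2$ are uniform on $[0,1]$ and $u_1+u_2\ge1$. Taking expectations gives $u_2=1-u_1$ almost everywhere. Item 3 completes the proof, with $u=u_1$. ∎

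## VI. Tightness in every dimension

This section proves Theorem 4. We use weighted minimax approximation by polynomials, a known source of fully-supported programs (compare [12]). The scenarios are placed at widely separated scales, so that the support consists of one extreme point from each of $d$ clusters.

### A. The program

Number the nodes of the infinite binary tree so that the root is $1$ and the children of $n$ are $2n$ and $2n+1$. For an infinite path $\omega$ from the root, let $b_n(\omega)=1$ if $\omega$ steps from $n$ to $2n+1$, and $b_n(\omega)=0$ otherwise. Two paths that separate at node $n$ first differ in bit $n$. Set

$$
\rho_1=\frac14,\qquad\gamma_n=\frac{\rho_n^2}2,\qquad\rho_{n+1}=\frac{\gamma_n^d}{10d^2},
$$

$$
t(\omega)=\sum_nb_n(\omega)\rho_n^2\in[0,1],\qquad w(\omega)=1+\sum_nb_n(\omega)\rho_n\in[1,2].
$$

If two paths separate at $n$, and the primed one has $b_n=1$, summing the tails gives

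$$
\gamma_n\le t'-t\le2\rho_n^2,\qquad w'-w\ge\rho_n/2. \tag{13}
$$

The pairs $\delta=(t,w)$ form a Cantor set $\Delta$. Let $\mathbb P$ be the law obtained by choosing the path with fair coin tosses.

The $d$ variables are a scalar $h\in[0,2]$ and the $d-1$ free coefficients, each in $[-2^d,2^d]$, of a monic polynomial $p$ of degree $d-1$. The program is

$$
\min\ h\quad\text{subject to}\quad-hw\le p(t)\le hw\ \text{ for all }(t,w)\in S. \tag{14}
$$

Thus $g=|p(t)|-hw$.

### B. Its support scenarios

Let $J$ consist of $d$ distinct scenarios. For $a\in J$, put $\pi_a=\prod_{b\in J-a}(t_a-t_b)$. Lagrange interpolation gives $\sum_ap(t_a)/\pi_a=1$. As in the classical theory of minimax approximation [13], it follows that

$$
f(J)=\frac1{\Phi(J)},\qquad\Phi(J)=\sum_{a\in J}\frac{w_a}{|\pi_a|}. \tag{15}
$$

The unique minimizer is determined by $p(t_a)=\operatorname{sign}(\pi_a)hw_a$. These values alternate in sign, so all roots of $p$ lie in $[0,1]$. The bounds on the variables are therefore inactive.

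Let $S$ have at least $d$ distinct entries. By linear programming duality, its value without those bounds is the largest value of a sublist of $d$ distinct entries. Its minimizer is the minimizer of that sublist, so it is unique and respects the bounds. We must therefore minimize $\Phi$ over such sublists.

Group the paths of $S$ according to their first $k$ bits. When $k$ increases by one, at most one group splits, and it splits in two, because all paths through a node share the earlier bits. Hence there is a least $k=k(S)$ giving exactly $d$ groups, which we call *clusters*. Let $B(S)$ consist of the scenario with the smallest $t$ in each cluster.

**Proposition 2.** *$B(S)$ is the only set of $d$ distinct scenarios of $S$ that minimizes $\Phi$.*

*Proof.* Put $k=k(S)$ and $\gamma=\gamma_k$. The $t$-coordinates of scenarios in different clusters differ by at least $\gamma$. If $J$ has one entry in each cluster, then $\Phi(J)\le2d\gamma^{-(d-1)}$. If it has two entries in one cluster, (13) gives

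$$
\Phi(J)\ge\frac1{2\rho_{k+1}^2}\ge5d^2\gamma^{-d}>2d\gamma^{-(d-1)}.
$$

So a minimizing set has one entry in each cluster.

In such a set, replace an entry $a$ by a scenario of the same cluster with smaller $t$. Their paths separate at some $n>k$. As $t_a$ moves between the two values, it stays on the same side of every other entry, at distance at least $\gamma$. Along this motion $|\partial\Phi/\partial t_a|\le2d^2\gamma^{-d}$. Thus changing $t_a$ increases $\Phi$ by at most

$$
4d^2\gamma^{-d}\rho_n^2\le4d^2\gamma^{-d}\rho_{k+1}\rho_n=\tfrac25\rho_n .
$$

By (13), the weight $w_a$ decreases by at least $\rho_n/2$, and its coefficient in (15) is at least one. So the replacement strictly decreases $\Phi$. ∎

*Proof of Theorem 4.* Sampled scenarios are distinct with probability one. For a list $S$ of at least $d$ distinct scenarios, Proposition 2 gives $\operatorname{supp}(S)=B(S)$ and $f(B(S))=f(S)$. The program is thus fully-supported and non-degenerate.

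*Condition (T):* Let $\delta\in B(S)$, and let $J\subset S-\delta$ be a $d$-list. Since $k(J+\delta)\ge k(S)$, each cluster of $J+\delta$ lies in a cluster of $S$. So $\delta$ still has the smallest $t$ in its cluster. It is therefore of support in $J+\delta$, which means that $z(J)$ violates it.

*The remaining assumptions:* Item 1 of Assumption 1 holds by construction. The point $p(t)=t^{d-1}$, $h=2$ satisfies every scenario strictly, which gives item 2.

For item 3, fix $(p,h)$ and let $L$ be a Lipschitz constant of $p$ on $[0,1]$. If $h=0$, only finitely many scenarios satisfy $|p(t)|=hw$. If $h>0$ and two such scenarios separate at node $n$, then (13) gives $h\rho_n/2\le2L\rho_n^2$. This bounds $n$, so there are again only finitely many. Finite sets are null.

Finally, a list with fewer than $d$ distinct entries has value zero, since $p$ can vanish at all of them. All its minimizers have $V=1$. This completes Assumption 2, and Theorem 2 gives equality in (2). ∎

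## VII. Concluding remarks

The bound of [5] is the exact risk distribution of some linear program in every dimension. For regular programs with three or more variables, this requires an uncertainty set whose connected components all have probability zero. On a connected set, the longest initial range of levels on which the bound can be attained is $(0,2/d)$.

Our results concern equality throughout such a range. They do not exclude equality at individual levels above $2/d$, and they do not quantify the gap where equality fails. Both questions remain open.
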